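# Deciding Differential Privacy for Classes of Programs with Unbounded Integer Inputs and Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Barthe, Chadha, Jagannath, Sistla and Viswanathan proved that differential privacy is decidable for DiPWhile programs, whose input and output sets are finite. They left infinite sets open. We extend their theorem to classes of programs with unbounded integer inputs and outputs and Presburger-definable adjacency. As in their work, numeric variables are not assigned inside loops.

We call a program *resonance-free* if its output probabilities are, piecewise, sums of terms in which the integer inputs and outputs occur only in exponents. This property is decidable. For such programs, with any number of integer inputs and outputs, we decide $(t\epsilon,0)$-differential privacy for all $\epsilon$ in a given interval bounded away from zero. We also decide $(t\epsilon,\delta(\epsilon))$-differential privacy, for definable $\delta$, if the output set is finite, or if the input set is finite and $\epsilon$ is fixed. When the set of adjacent pairs and outputs has dimension at most one, these conclusions hold without resonance-freeness and on every interval. The procedures are exact and return counter-examples.

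In general the problem becomes undecidable if resonance-freeness is dropped, if the interval reaches zero, or if $\delta>0$ and both sets are infinite. Even for one Boolean input and one integer output, $(\epsilon,\frac12)$-differential privacy for all $\epsilon\in(0,1]$ is undecidable.

## 1 Introduction

Differential privacy [10] limits how much the output distribution of a randomized program may change between adjacent inputs. Proofs of privacy are easy to get wrong [11], so it is natural to ask when the property can be checked mechanically.

Barthe et al. [1] gave a decision procedure for a language with Laplace noise, called DiPWhile. Given a program $P_\epsilon$, it determines whether $P_\epsilon$ is $(t\epsilon,\delta(\epsilon))$-differentially private for every $\epsilon$ in an interval. Inputs and outputs must range over finite sets. This excludes even the mechanism that adds discrete Laplace noise to a count and releases the sum. One can truncate the inputs and discretize the outputs, but this can only refute privacy. Extending the theorem to infinite sets is posed as an open problem in [1, Section 4.1].

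We address this problem for integer inputs and outputs, and we want to keep two features of [1]. The answer must be exact for the given $t$ and $\delta$, and it must cover a whole interval of values of $\epsilon$. Exactness matters because privacy bounds are often attained with equality.

The obstacle is that the privacy condition now quantifies over integers as well as over $\epsilon$. We show that output probabilities are, piecewise, sums of terms $c(\epsilon)\,n^\alpha e^{\epsilon a\cdot n}$, where $n$ lists the inputs and outputs. The polynomial factors $n^\alpha$ appear when noise rates cancel, and they can encode Hilbert's tenth problem. Our key result concerns the case in which they are absent. For any semialgebraic condition $\psi$ over $\mathbb Q$ and any rational $a>0$, the set
$$\{n\in\mathbb Z^d:\ \exists\epsilon\ge a.\ \psi(\epsilon,e^\epsilon,e^{\epsilon n_1},\dots,e^{\epsilon n_d})\}$$
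is effectively definable in Presburger arithmetic. The privacy violations of a resonance-free program therefore form a Presburger set, which we can test for emptiness.

**Contributions.**

- We decide pure differential privacy for resonance-free programs with any number of integer inputs and outputs, on intervals bounded away from zero. We decide approximate privacy for them when the outputs are finite, or when the inputs are finite and $\epsilon$ is fixed (Theorem 13(B)).
- We prove the same conclusions for all programs of our language, on all intervals, when the adjacent pairs and outputs form a set of dimension at most one (Theorem 13(A)). The main theorem of [1] is the case of dimension zero. Our language also permits rounding and comparisons between integers and reals, which [1] excludes.
- We show that resonance-freeness is decidable and give syntactic conditions that imply it (Section 6).
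- We prove four undecidability results that mark limits of these classes (Theorem 7).

We do not treat unrounded real inputs or outputs, and we give no complexity bound or implementation. The longer proofs are in the appendices.

## 2 Primer on differential privacy

Let $\mathcal U$ and $\mathcal V$ be countable sets of inputs and outputs. Let $\Phi\subseteq\mathcal U\times\mathcal U$ be a symmetric *adjacency relation*.

**Definition 1.** A randomized function $P$ is *$(\epsilon,\delta)$-differentially private* if, for all $(i,i')\in\Phi$ and $O\subseteq\mathcal V$,
$$\Pr[P(i)\in O]\le e^\epsilon\Pr[P(i')\in O]+\delta .$$

For a given pair $(i,i')$, the worst set $O$ consists of the outputs $o$ with $\Pr[P(i)=o]>e^\epsilon\Pr[P(i')=o]$. When $\delta=0$ we speak of *pure* privacy, and it suffices to check single outputs.

The distribution $\mathsf{Lap}(a\epsilon,\mu)$ on $\mathbb R$ has density proportional to $e^{-a\epsilon|z-\mu|}$. The distribution $\mathsf{DLap}(a\epsilon,\mu)$ on $\mathbb Z$ has mass proportional to the same expression. We call $a$ the *rate*. Throughout,
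$$q=e^{-\epsilon},\qquad \kappa=\frac{1-q}{1+q}.$$
Thus $Z\sim\mathsf{DLap}(\epsilon,0)$ satisfies $\Pr[Z=n]=\kappa q^{|n|}$, and $\Pr[Z\ge n]=q^n/(1+q)$ for $n\ge0$.

## 3 Motivating examples

**Noisy counts.** Consider the program that reads $x_1,\dots,x_k\in\mathbb Z$ and releases $y_j=\max(x_j+Z_j,0)$, with independent $Z_j\sim\mathsf{DLap}(\epsilon,0)$. The probability of an output is a product whose $j$th factor is
$$\kappa q^{|y_j-x_j|}\ \ (y_j>0),\qquad \frac{q^{x_j}}{1+q}\ \ (y_j=0\le x_j),\qquad 1-\frac{q^{1-x_j}}{1+q}\ \ (y_j=0>x_j).$$
There are $2k$ unbounded integers. Apart from the linear case distinctions, they occur only in exponents. This program is resonance-free.

**Adding noise twice.** Now let $x\in\{0,1\}$, and release $x+Z_1+Z_2$. For $n\ge0$,
$$\Pr[Z_1+Z_2=n]=\kappa^2q^n(n+\coth\epsilon).$$
The factor $n$ appears because the two rates cancel on the $n+1$ ways of writing $n$ as a sum of two natural numbers.

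Suppose that someone claims $(0.99\epsilon,0)$-privacy for $\epsilon\in(0,1]$. The output $n+1$ refutes the claim exactly when
$$n>\frac1{e^{0.01\epsilon}-1}-\coth\epsilon .$$
So the claim is false, but no $n<99$ witnesses this. A verifier has to know how far to look. This program has one unbounded integer, and our second procedure computes such a bound for it.

## 4 Preliminaries

### 4.1 The computational problem

An instance of the **Differential Privacy** problem consists of:

- a program $P_\epsilon$;
- an adjacency relation $\Phi$, given by a Presburger formula;
- a rational $t>0$;
- an interval $I\subseteq(0,\infty)$ with rational or infinite end-points;
- a definable function $\delta:(0,\infty)\to[0,1]$ (see Section 4.2).

The question is whether $P_\epsilon$ is $(t\epsilon,\delta(\epsilon))$-differentially private for every $\epsilon\in I$. The fixed-parameter problem of [1] is the case in which $I$ is a point. A *counter-example* is a tuple $(i,i',O,\epsilon_0)$ at which the required inequality fails.

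### 4.2 Reals with exponentials

Unless we say otherwise, a *formula* is a first-order formula of the ordered field $\mathbb R$ without parameters. By Tarski's theorem, quantifiers can be eliminated effectively.

A function $c:(0,\infty)\to\mathbb R$ is *definable* if there is a formula $\varphi$ such that $c(\epsilon)=z$ exactly when $\varphi(\epsilon,e^\epsilon,z)$ holds. Definable functions are always given by such formulas. They include $e^{r\epsilon}$ and $\epsilon^r$ for rational $r$. They are closed under field operations and definition by cases.

**Theorem 2** (McCallum–Weispfenning [12]). *Sentences $\exists\epsilon.\,\varphi(\epsilon,e^\epsilon)$ are decidable. The real zeros of a nonzero rational polynomial in $\epsilon$ and $e^\epsilon$ can be effectively isolated.*

In particular, a true sentence has a computable witness, which is either rational or such an isolated zero. We also use two results of [1].

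**Lemma 3** ([1, Lemmas 10 and 18]). *The following are definable functions of $\epsilon$, and their formulas can be computed:*

1. *reachability probabilities in a finite Markov chain with definable transition probabilities;*
2. *the probability that independent variables $\mathsf{Lap}(a_j\epsilon,\mu_j)$, with rational $a_j>0$ and $\mu_j$, satisfy a finite system of rational linear inequalities.*

### 4.3 Presburger sets

A *simple linear set* of rank $r$ has the form $\{b+k_1p_1+\dots+k_rp_r:k\in\mathbb N^r\}$, with $b\in\mathbb Z^d$ and linearly independent $p_j\in\mathbb Z^d$. Every Presburger subset of $\mathbb Z^d$ is effectively a finite disjoint union of simple linear sets [13]. Its *dimension* is the largest rank that occurs. This does not depend on the decomposition.

## 5 Program syntax and semantics

### 5.1 Syntax

DiPWhile programs have Boolean variables, variables over a finite set $\mathsf{DOM}\subset\mathbb Z$, and *numeric* variables, which are integer or real. They are built with conditionals, while loops and exit statements from the following assignments.

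- Boolean and $\mathsf{DOM}$ variables can be assigned computable functions of such variables.
- A $\mathsf{DOM}$ variable can be sampled from the exponential mechanism with rational scores, or from a user-defined distribution with definable probabilities.
- A numeric variable can be assigned a linear expression whose coefficients are rational constants or $\mathsf{DOM}$ expressions. Integer expressions have integer coefficients.
- A numeric variable can be sampled from $\mathsf{Lap}(a\epsilon,\cdot)$ or $\mathsf{DLap}(a\epsilon,\cdot)$, with rational $a>0$.
- A Boolean variable can be assigned the result of a numeric comparison.

Numeric variables may not be assigned inside a while loop.

Our language $\mathsf{DiPWhile}_{\mathbb Z}$ keeps this restriction and adds three features.

1. Integer variables may be read-only inputs, and they may be outputs.
2. Integer expressions may occur in real expressions, in comparisons with reals, and in the means of samples.
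3. An integer variable may be assigned the floor of a real expression.

The sets $\mathcal U$ and $\mathcal V$ are thus products of copies of $\mathsf{DOM}$ and $\mathbb Z$. From now on, "program" means a $\mathsf{DiPWhile}_{\mathbb Z}$ program. As in [1], programs are assumed to terminate with probability one.

### 5.2 Semantics

Each numeric sampling statement runs at most once. We may therefore draw in advance an independent noise value $\xi_j$ of mean zero for each such statement. The statement then adds its mean to $\xi_j$. Given the noise, what remains is an ordinary discrete probabilistic program. This gives the same output distribution as the Markov kernel semantics of [1]. We write
$$p(\epsilon,i,o)=\Pr[P_\epsilon(i)=o].$$

**Definition 4.** A *closed form* on $\mathbb Z^d$ is a finite sum
$$f(\epsilon,n)=\sum_j \mathbf 1_{S_j}(n)\,c_j(\epsilon)\,n^{\alpha_j}e^{\epsilon a_j\cdot n},$$
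with $S_j$ Presburger, $c_j$ definable, $\alpha_j\in\mathbb N^d$ and $a_j\in\mathbb Q^d$. It is *resonance-free* if every $\alpha_j$ is $0$. A program is *resonance-free* if $p$, as a function of $\epsilon$ and $n=(i,o)$, has a resonance-free closed form.

**Lemma 5.** *Let $f(\epsilon,n,z)$ be a nonnegative closed form such that $\sum_{z\in\mathbb Z^m}f(\epsilon,n,z)$ is always finite. Then a closed form for this sum can be computed.*

**Theorem 6.** *For every program, a closed form for $p$ can be computed.*

Both are proved in Appendix A.

### 5.3 Undecidability

The undecidability proof in [1] updates real variables inside a loop. With infinite input or output sets, no loop is needed.

**Theorem 7.** *The Differential Privacy problem for loop-free programs, with $t=1$, is undecidable under each of the following restrictions.*

- *(a) The input is one Boolean, $I=\{1\}$ and $\delta=0$.*
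- *(b) The input is one Boolean, the program is resonance-free, $I=(0,1]$ and $\delta=0$.*
- *(c) The program is resonance-free, $I=\{1\}$ and $\delta=\frac12$.*
- *(d) The input is one Boolean, the output is one integer, $I=(0,1]$ and $\delta=\frac12$.*

All four reductions are from Hilbert's tenth problem and are given in Appendix B.

## 6 Resonance-free programs: a decidable class

Definition 4 is semantic, but it can be tested.

**Proposition 8.** *It is decidable whether a closed form is equal to a resonance-free one. If it is, such a form can be computed.*

*Proof.* Partition $\mathbb Z^d$ into simple linear sets on which all the indicator functions are constant. Parametrize each piece by $k\in\mathbb N^r$, and collect terms to write $f=\sum_a f_a(\epsilon,k)e^{\epsilon a\cdot k}$. Here the $a$ are distinct and each $f_a$ is a polynomial in $k$ with definable coefficients. By Theorem 2 we can test whether every $f_a$ is independent of $k$. If this holds on every piece, we obtain a resonance-free form, because $k$ is an affine function of $n$ on the piece.

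Conversely, suppose that $f$ has a resonance-free form. Its Presburger sets cut $\mathbb N^r$ into finitely many simple linear sets on which their indicators are constant. One of these has rank $r$, since finitely many hyperplanes do not cover $\mathbb N^r$. For fixed $\epsilon$, the functions $k^\alpha e^{\epsilon a\cdot k}$ are linearly independent on that set. Comparing the two expansions shows that each $f_a$ is independent of $k$. ∎

There are also conditions that can be read off the program text. A *difference program* is one whose numeric statements have only the forms
$$w\gets E,\qquad w\gets w'+E,\qquad w\gets\mathsf{DLap}(a\epsilon,x+E),\qquad w\gets\mathsf{Lap}(a\epsilon,x+E),$$
$$b\gets w\sim E,\qquad b\gets w\sim w'+E.$$
Here $E$ is a $\mathsf{DOM}$ expression, $\sim$ is a comparison, and $x$ is an integer input or $0$. Each numeric variable then holds an integer offset plus a sample, an input or zero. We also require that a continuous sample is never compared with a discrete one. The *comparison graph* joins two samples if they may be compared.

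**Proposition 9.** *A difference program is resonance-free in each of the following cases.*

1. *It has no integer inputs.*
2. *Its comparison graph is chordal (for example, a forest), and no nonempty connected set of samples has a vanishing signed sum of rates $\sum\pm a_j$.*

The proof is in Appendix C. Case 1 covers, for finite inputs and discrete noise, the variants of noisy max and sparse vector that release noisy values.

Case 2 covers thresholded histograms over unbounded counts, whose graph has no edges. It also covers the sparse vector technique on any fixed number of unbounded integer queries, provided that the threshold is sampled once and its rate is not an integer multiple of the query rate. There the graph is a star. One example is the variant SVT4 studied in [1, 11], with rates $\frac14$ and $\frac34$.

Case 2 does not apply to the standard sparse vector rates $\frac12$ and $\frac14$ with two or more queries. Nor does it apply to noisy max with equal rates.

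## 7 Checking differential privacy

### 7.1 Eliminating the privacy parameter

We need two extensions of Theorem 2, both proved in Appendix D. The first allows many integers, which occur only in exponents.

**Theorem 10.** *Given a formula $\psi(x,u,v_1,\dots,v_d)$ and a rational $a>0$, one can compute a Presburger formula for*
$$T=\{n\in\mathbb Z^d:\ \exists\epsilon\ge a.\ \psi(\epsilon,e^\epsilon,e^{\epsilon n_1},\dots,e^{\epsilon n_d})\}.$$

The second allows one parameter, which may also occur outside exponents.

**Theorem 11.** *Given a formula $\psi(l,x,u,v)$, one can compute $\Lambda$ such that the truth value of*
$$\exists\epsilon>0.\ \psi(\lambda,\epsilon,e^\epsilon,e^{\lambda\epsilon})$$
*is the same for all real $\lambda>\Lambda$.*

**Corollary 12.** *Let $f$ be a closed form and $S$ a Presburger set. Suppose that (A) $S$ has dimension at most one, or (B) $f$ is resonance-free and $\inf I>0$. Then $\{n\in S:\exists\epsilon\in I.\ f(\epsilon,n)>0\}$ is effectively Presburger.*

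*Proof.* Split $S$ so that the indicators in $f$ are constant on each part. Rational powers, the coefficients $c_j$ and the condition $\epsilon\in I$ can all be expressed by formulas. In case (B), apply Theorem 10 and intersect the result with the part.

In case (A), split further into points and rays $\{b+kr:k\in\mathbb N\}$. Theorem 2 handles the points. On a ray, the condition has the form $\exists\epsilon>0.\ \psi(k,\epsilon,e^\epsilon,e^{k\epsilon})$. By Theorem 11, its truth value is constant beyond a computable $k_0$. Theorem 2 decides it for each $k\le k_0+1$. ∎

### 7.2 The main theorem

**Theorem 13.** *Consider instances of the Differential Privacy problem for $\mathsf{DiPWhile}_{\mathbb Z}$ such that*

- *(A) $\Phi\times\mathcal V$ has dimension at most one, or*
- *(B) the program is resonance-free and $\inf I>0$.*

*For these instances the problem is decidable in each of the following cases:*

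1. *$\delta=0$;*
2. *$\mathcal V$ is finite;*
3. *$\mathcal U$ is finite and $I$ is a point.*

*When privacy fails, a counter-example can be computed.*

*Proof.* By Theorem 6, we can compute a closed form for
$$D(\epsilon,i,i',o)=p(\epsilon,i,o)-e^{t\epsilon}p(\epsilon,i',o).$$
Under (B), Proposition 8 lets us take it to be resonance-free.

In case 1, privacy fails exactly when $D>0$ for some $(i,i',o)\in\Phi\times\mathcal V$ and some $\epsilon\in I$. By Corollary 12, these triples form a computable Presburger set. We test it for emptiness.

In case 2, we do the same on $\Phi$ for each of the finitely many $O\subseteq\mathcal V$, using the closed form $\sum_{o\in O}D-\delta(\epsilon)$.

In case 3, let $I=\{\epsilon_0\}$ and take each of the finitely many pairs $(i,i')\in\Phi$ in turn. By Corollary 12, the worst set $O=\{o:D(\epsilon_0,i,i',o)>0\}$ is effectively Presburger. By Lemma 5, the functions $\Pr[P_\epsilon(i)\in O]$ and $\Pr[P_\epsilon(i')\in O]$ are definable. Theorem 2 then decides the privacy inequality at $\epsilon_0$.

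In each case a failure yields $i$, $i'$ and $O$. With these fixed, Theorem 2 yields a violating value of $\epsilon$. ∎

Condition (A) holds for finite inputs with one integer output. It also holds for finite outputs with one integer input, if adjacency changes that input by a bounded amount. For a DiPWhile program the dimension is zero, and case 2 is then [1, Theorem 11].

**Remark.** By Theorem 7(a) and (b), neither half of condition (B) can be dropped. By part (c), case 3 does not extend to infinite $\mathcal U$. By part (d), it does not extend to arbitrary intervals. In particular, for one integer output and $I=(0,1]$, pure privacy is decidable and approximate privacy is not.

## 8 Related work

The closest work is [1], from which we take the language and Lemma 3. Barthe et al. [2] later added real inputs and outputs in order to study accuracy. Their general decidability result assumes Schanuel's conjecture.

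Chadha et al. [3, 4] decide privacy for automata that read real-valued streams of unbounded length. They ask whether *some* constant $t$ works for all $\epsilon$, and their model restricts comparisons and control flow. We check a *given* $t$, for a fixed number of inputs, so the results are incomparable. Bhusal et al. [5] handle Gaussian noise for finite inputs and outputs at fixed $\epsilon$, for all but finitely many $\delta$. The complexity of the problem for Boolean programs is studied in [6, 7]. Tools such as CheckDP [8] and SuperDP [9] handle infinite domains, but they are not decision procedures.

Van den Dries [14] proved that the real field with a predicate for the powers of two is decidable. Gallego-Hernández and Mansutti [15] treat the existential theory for other fixed bases, including $e$. Theorem 10 borrows from this line of work the idea that exponents are either far apart or linearly related. Its new feature is that the base $e^\epsilon$ is quantified, and that $\epsilon$ itself may occur. Theorem 11 relies on Ax's theorem [16] and is close in spirit to the work of Jones and Servi on generic powers [17].

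A proof of Schanuel's conjecture was announced by OpenAI in December 2026 (see [18, Remark 1]). We do not use it. By [19], the conjecture makes the real exponential field decidable, and together with o-minimality this would give another proof of Theorem 11. That argument handles one integer at a time and does not give Theorem 10.

Lemma 5 is an effective version of the summation of constructible Presburger functions [20]. The splitting of reals into integer and fractional parts follows Weispfenning [21]. Coding several integers by one real, as in Theorem 7(d), goes back to Richardson [22].

## 9 Conclusions

We extended the decidability theorem of [1] to two classes with infinite input or output sets. One consists of resonance-free programs, with $\epsilon$ bounded away from zero. The other consists of instances of dimension at most one. In both classes pure privacy is decidable, and so is approximate privacy under the finiteness conditions of Theorem 13.

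Two cases remain open. The first is approximate privacy for finite inputs and infinite outputs, under (A) or (B), on a nondegenerate interval bounded away from zero. The second is pure privacy for arbitrary programs in dimension two.

## Appendix A. Closed forms for output probabilities

### Proof of Lemma 5

Since $f\ge0$, we can sum one variable at a time, so let $m=1$. Eliminate the quantifiers from the Presburger formulas in $f$. Split $n$ and $z$ into residue classes, so that the congruences become constant and each inequality involving $z$ bounds it by an integer-valued affine function of $n$. Then split according to the order of these bounds.

This partitions $\mathbb Z^{d+1}$ into finitely many cells
$$\{(n,\ \ell(n)+Mk):\ n\in S,\ 0\le k\le h(n)\}$$
on which all the indicators are constant. Here $S$ is Presburger, $M$ is a nonzero integer, and $\ell$ is affine. The bound $h$ is either $\infty$ or an affine function with values in $\mathbb N$ on $S$.

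On a cell, $f=\sum_a f_a(k)e^{\epsilon ak}$, where the $a$ are distinct rationals and each $f_a$ is a polynomial in $k$ whose coefficients are closed forms in $n$. Each summand has an antidifference $g_a(k)e^{\epsilon ak}$ of the same shape. Computing it requires division only by integers and, when $a\ne0$, by $e^{\epsilon a}-1$.

If $h$ is affine, we evaluate the antidifferences at $0$ and $h(n)+1$. If $h=\infty$, then $f\to0$ as $k\to\infty$. This forces $f_a=0$ for all $a\ge0$, for every $\epsilon$ and every $n\in S$. We drop these summands, and the remaining antidifferences tend to $0$. In both cases the sum is a closed form. ∎

### Proof of Theorem 6

Fix the values of the finite inputs and outputs. Let $x$ and $y$ be the integer inputs and outputs, and let $\xi$ be the noise.

**Removing the control flow.** Each numeric assignment runs at most once. Hence every numeric variable always holds one of finitely many terms in $x$ and $\xi$, built from rational affine operations and floors. Only finitely many comparisons between such terms can be evaluated.

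Fix truth values $\sigma$ for all these comparisons. The program becomes a finite Markov chain. Its states record the program location, the finite variables, and the term held by each numeric variable. Its transition probabilities are definable and do not depend on $x$ or $\xi$.

Let $\rho_{\sigma,\tau}(\epsilon)$ be the probability that this chain exits with the chosen finite outputs and with the tuple of terms $\tau$ in the integer outputs. It is definable by Lemma 3(1), and
$$p=\sum_{\sigma,\tau}\rho_{\sigma,\tau}(\epsilon)\,\Pr_\xi\big[\text{the comparisons have values }\sigma\text{ and }\tau(x,\xi)=y\big].\tag{1}$$

**Separating integers from reals.** Write each continuous noise value as $K_j+U_j$, with $K_j\in\mathbb Z$ and $U_j\in[0,1)$. Let $Z$ be the discrete noise. A *box* is a product $S\times Q$, where $S$ is a Presburger set of tuples $(x,y,Z,K)$, and $Q$ is a set of tuples $U$ defined by a Boolean combination of rational linear inequalities. Any Boolean combination of boxes is a finite disjoint union of boxes.

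By induction, each term is affine on every box of some finite partition. The only nontrivial step is the floor of $A+B$, where $A$ is affine in the integer variables and $B$ is linear in $U$. Split $S$ by residues, so that the fractional part $\gamma$ of $A$ is constant. Split $Q$ by the finitely many values of $\lfloor\gamma+B\rfloor$. On each new box, $\lfloor A+B\rfloor$ is $A$ plus a constant.

A term is nonnegative exactly when its floor is. So each event in (1) is a finite disjoint union of boxes. We refine them so that each $Z_j$ and each $K_j$ is either always negative or always nonnegative on a box.

**Integrating and summing.** If $K\ge0$, the density of $\mathsf{Lap}(a\epsilon,0)$ at $K+U$ is $e^{-a\epsilon K}$ times its density at $U$. If $K<0$, it is $e^{a\epsilon(K+1)}$ times its density at $U-1$.

Integrating over $Q$ therefore gives an exponential in $K$ times the probability that the continuous noise lies in a translate of $Q$. This probability is definable by Lemma 3(2). Multiplying by $\mathbf 1_S$ and by the mass of $Z$ gives a nonnegative closed form. Lemma 5 sums it over $Z$ and $K$. ∎

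## Appendix B. Proof of Theorem 7

It is undecidable whether an integer polynomial $Q$ has a zero in $\mathbb N^k$, and likewise in $\mathbb Z^k$ [23].

### A common construction

Put $p_0=1/(1+q)$ and $\gamma=(p_0-\frac12)(1-p_0)$. Each program below has a Boolean input $\beta$, and adjacency flips only $\beta$. Without reading $\beta$, the program draws a value $\omega$ and a sign $s\in\{-1,0,1\}$. It outputs $\omega$, together with a bit that equals $\beta$ with probability $p_0+\gamma s\in[\frac12,1]$.

Let $g(\omega)=\mathbb E[s\mid\omega]$ and $\pi=p_0+\gamma g(\omega)$. Then
$$\pi-e^\epsilon(1-\pi)=(p_0-\tfrac12)\,g(\omega),\qquad (1-\pi)-e^\epsilon\pi\le0 .$$
So the least $\delta$ for which the program is $(\epsilon,\delta)$-differentially private is
$$\delta^*=(p_0-\tfrac12)\sum_\omega\Pr[\omega]\,g(\omega)^+<\tfrac12,\tag{2}$$
where $z^+=\max(z,0)$. We use three devices.

*Linear combinations.* Let the $c_j$ be definable, let the $A_j$ be events that the program can test using fresh samples, and let $C\ge1+\sum_j|c_j|$ be definable. Choose $j$ with probability $|c_j|/C$, and choose no index with the remaining probability. Set $s=\operatorname{sign}c_j$ if $j$ is chosen and $A_j$ occurs, and $s=0$ otherwise. Then $g=\sum_jc_j\Pr[A_j\mid\omega]/C$.

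*Monomials.* Let $n\ge0$, and let $Z,Z'\sim\mathsf{DLap}(\epsilon,0)$ be fresh samples. The event "$Z\ge1$, $Z'\ge0$ and $Z+Z'=n$" has probability $\kappa^2q^n n$. The event "$Z=n$ and $Z'=0$" has probability $\kappa^2q^n$. Fix a degree bound $\Delta$ and put $W(n)=\prod_i(\kappa^2q^{n_i})^\Delta$ for $n\in\mathbb N^k$. Using $2k\Delta$ samples, the program can test an event of probability $W(n)n^\alpha$ whenever all $\alpha_i\le\Delta$.

*Normalizing $\delta$.* Let $\delta_0\ge0$ be a definable threshold. By (2) we may cap it at $\frac12$. Modify the program so that, with probability $r=(1-2\delta_0)/(2-2\delta_0)$, it instead outputs $\beta$ with a special tag. The least $\delta$ becomes $r+(1-r)\delta^*$. This is at most $\frac12$ exactly when $\delta^*\le\delta_0$. The modification preserves resonance-freeness.

### Part (a)

Let $\omega=n$ consist of $k$ samples from $\mathsf{DLap}(\epsilon,0)$. Set $s=0$ if $n\notin\mathbb N^k$. Otherwise arrange that $g=W(n)(1-Q(n)^2)/C$. By (2), $\delta^*=0$ exactly when $Q$ has no zero in $\mathbb N^k$.

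### Part (b)

Take $\omega$ as in (a), again with $s=0$ outside $\mathbb N^k$. Put
$$m_i=\frac{1-q^{n_i}}{1-q}=\sum_{j<n_i}q^j .$$
Suppose that $(1-q)m_i\le\frac12$ for all $i$. Then $q^{n_i}\ge\frac12$, so $n_i\le2m_i$ and
$$0\le n_i-m_i\le n_i(1-q^{n_i})\le2(1-q)m_i^2 .$$
By the mean value theorem, we can compute integers $B\ge2$ and $\Delta\ge1$ such that under this supposition
$$|Q(n)^2-Q(m)^2|\le B(1-q)\Big(1+\sum_i m_i\Big)^\Delta .$$
Let
$$G=1-Q(m)^2-B(1-q)\Big(1+\sum_i m_i\Big)^\Delta .$$
This is a polynomial in the $q^{n_i}$ with definable coefficients. A test $Z\ge n_i$ succeeds with probability $q^{n_i}/(1+q)$, so we can arrange that $g=G/C$. The resulting program is resonance-free.

Suppose that $Q$ has no zero in $\mathbb N^k$. If all $(1-q)m_i\le\frac12$, then $G\le1-Q(n)^2\le0$. Otherwise the last term of $G$ exceeds $1$ in absolute value, so $G<0$. Hence the program is private for every $\epsilon$.

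If instead $Q(n)=0$, then $m\to n$ and $G\to1$ as $\epsilon\to0$. So privacy fails for small $\epsilon$.

### Part (c)

Now let $n\in\mathbb Z^k$ be an additional input, which adjacency leaves unchanged. Write $1-Q^2=\sum_jc_jn^{\alpha_j}$, and let $A_j$ be the event of probability $W(n)n^{\alpha_j}$. Choose $j$ with probability $|c_j|/C$ as before. Let $\omega$ consist of this choice and all $2k\Delta$ samples.

For $n\in\mathbb N^k$, set $s=1$ if $c_j>0$ and $A_j$ occurs, or if $c_j<0$ and $A_j$ fails. In all other situations set $s=0$. Every numeric sample is released and every test is linear, so the program is resonance-free.

The sign $s$ is determined by $\omega$ and $n$. With $N=\sum_{c_j<0}|c_j|$, formula (2) gives, for $n\in\mathbb N^k$,
$$\delta^*(n)=(p_0-\tfrac12)\,\frac{N+W(n)(1-Q(n)^2)}{C}.$$
For other $n$ it gives $0$. So $\delta^*(n)$ exceeds $\delta_0=(p_0-\frac12)N/C$ for some $n$ exactly when $Q$ has a zero in $\mathbb N^k$. Normalizing $\delta$ completes the reduction.

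### Part (d)

Here we ask whether $Q$ has a zero in $\mathbb Z^k$. Put
$$R(n_0,\dots,n_k)=Q(n_1-n_0^2,\ \dots,\ n_k-n_{k-1}^2)^2 .$$
By the polarization identity, $R=\sum_{l=1}^Jc_lL_l^{d_l}$, with $c_l\in\mathbb Q$, $d_l\in\mathbb N$, and linear forms $L_l$ whose coefficients lie in $\mathbb N$. By adding terms with $c_l=0$, we may assume that the coordinate forms are among the $L_l$. Choose a rational $\eta>0$ with $\eta(1+\|L_l\|_1)\le1$ for all $l$. In particular $\eta\le\frac12$.

For real $X\ge1$, let
$$\rho_l=L_l(X,X^2,X^4,\dots,X^{2^k}),\qquad M=1+\sum_l|c_l|(\rho_l+1)^{d_l}.$$
Choose an even $\Delta$ greater than $\deg_XM$ and all the $d_l$. Tie $X$ to $\epsilon\in(0,1]$ by $\epsilon=X^{-(\Delta+2^k)}$, so that $X$ is a definable function of $\epsilon$. Define
$$G_l(n)=M-c_ln^{d_l}-2M\Big(\frac{n-\rho_l}{\eta}\Big)^\Delta,\qquad H=\sum_{l=1}^J\sum_{n\in\mathbb N}q^{(\Delta+1)n}\,G_l(n)^+ .$$

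*Claim: $H>JM-\frac12$ for some $X\ge1$ if and only if $Q$ has an integer zero.*

Suppose that $Q$ has no zero. For $n\in\mathbb N$ we have $n\le(\rho_l+1)\max(1,|n-\rho_l|/\eta)$. Hence $G_l(n)\le0$ whenever $|n-\rho_l|\ge\eta$. At most one $\nu_l\in\mathbb N$ satisfies $|\nu_l-\rho_l|<\eta$. If it exists, its contribution to $H$ is at most
$$M-c_l\nu_l^{d_l}\le M+|c_l|(\rho_l+1)^{d_l}.$$

If some $\nu_l$ does not exist, then $H\le(J-1)M+(M-1)=JM-1$. Otherwise, let $\bar n$ be the tuple of those $\nu_l$ that belong to the coordinate forms. Then $|\nu_l-L_l(\bar n)|<\eta(1+\|L_l\|_1)\le1$, so $\nu_l=L_l(\bar n)$ for every $l$. Hence $H\le JM-R(\bar n)\le JM-1$.

Conversely, suppose that $Q(m)=0$. Let $n_0\to\infty$, and put $n_i=n_{i-1}^2+m_i$ and $X=n_k^{1/2^k}$. Eventually all the $n_i$ are positive, and $X\to\infty$. We have $n_k=X^{2^k}$ and
$$\big|n_{i-1}-X^{2^{i-1}}\big|=\frac{|n_i-m_i-X^{2^i}|}{n_{i-1}+X^{2^{i-1}}}.$$
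By downward induction, $n_i-X^{2^i}=O(1/X)$ for all $i$. So the natural numbers $\nu_l=L_l(n_0,\dots,n_k)$ satisfy $\nu_l-\rho_l=O(1/X)$. Since $R(n_0,\dots,n_k)=0$,
$$\sum_lG_l(\nu_l)=JM-O(MX^{-\Delta})=JM-o(1).$$
The weights satisfy $q^{(\Delta+1)\nu_l}=1-O(\epsilon X^{2^k})=1-O(X^{-\Delta})$, and $G_l(\nu_l)=O(M)$. Hence $H\ge JM-o(1)$, which proves the claim.

Finally, let $\omega=(l,n)$, with $l$ uniform in $\{1,\dots,J\}$ and $n\sim\mathsf{DLap}(\epsilon,0)$. Set $s=0$ if $n<0$. Otherwise arrange that $g=(\kappa^2q^n)^\Delta G_l(n)/C$, with the same $C$ for all $l$. By (2),
$$\delta^*=AH,\qquad\text{where } A=\frac{(p_0-\frac12)\,\kappa^{2\Delta+1}}{JC}$$
is positive and definable. Take $\delta_0=A(JM-\frac12)$ and normalize $\delta$. The finite components of the output can be packed with $n$ into one integer by a linear expression. ∎

## Appendix C. Proof of Proposition 9

We show that each probability in (1) has a resonance-free form. Replace $\xi_j$ by the variable $s_j=x_{(j)}+\xi_j$, where $x_{(j)}$ is the input (or $0$) in the mean of the $j$th sample. We now refer to the $s_j$ as the samples. Call $0$, the integer inputs and the integer outputs *anchors*.

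The event in (1) is a disjoint union of conjunctions of *difference constraints*. These have the form $s-s'\le c$ or $s-s'<c$, where $c\in\mathbb Z$ and $s,s'$ are samples or anchors. Split further on the sign of each $s_j-x_{(j)}$. On each piece, the joint density is
$$c(\epsilon)\exp\Big(\epsilon\Big(\sum_jb_js_j+\text{a linear form in the anchors}\Big)\Big),\qquad b_j=\pm a_j .$$

We first arrange that each piece has the following property.

(∗) The constraints between samples lie along the edges of a chordal graph, and $\sum b_j\ne0$ on every nonempty connected set of its vertices.

In case 2 this is the hypothesis. In case 1, the constraints on continuous samples involve no anchor except $0$. They contribute a definable factor, by Lemma 3(2). For the discrete samples, let $B$ exceed every $|c|$. Split according to whether each sample is below $-B$, is above $B$, or has a given value in $[-B,B]$. Substitute the given values. A constraint between a low sample and a high sample has a constant truth value. So we can take the graph to consist of two disjoint cliques, and in each clique the $b_j$ have the same sign.

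We now eliminate the samples one at a time. We maintain a finite sum of terms, each the indicator of a conjunction of difference constraints times a definable coefficient times an exponential. Every term satisfies three invariants.

- Constraints between samples lie along edges of the graph.
- The coefficient of a remaining sample $s$ in the exponent is the sum of the $b_j$ over a connected set containing $s$. These sets are disjoint.
- The absolute value of the term is at most a function of $\epsilon$ times the product of the densities of the remaining samples.

Since the graph is chordal, some remaining sample $s$ has pairwise adjacent remaining neighbours. If $s$ is discrete, write its bounds as non-strict inequalities. Split each term according to the greatest lower bound $\ell$ and the least upper bound $h$ on $s$, breaking ties in a fixed order. Require $\ell\le h$ if $s$ is discrete, and $\ell<h$ if it is continuous. These conditions are difference constraints among the neighbours of $s$ and the anchors.

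By (∗), the coefficient $b$ of $s$ is nonzero. So the sum or integral of $e^{\epsilon bs}$ from $\ell$ to $h$ is a combination of $e^{\epsilon b\ell}$ and $e^{\epsilon bh}$ with definable coefficients. An infinite end-point contributes $0$, by the third invariant. A finite end-point replaces $s$ by a neighbour or an anchor, plus an integer. If it is a neighbour, the two connected sets merge. All three invariants are preserved.

When no samples remain, we have a resonance-free closed form in the anchors. ∎

## Appendix D. Eliminating the privacy parameter

### D.1 Tools

An element of an ordered field $L$ is *finite* if its absolute value is bounded by an integer. A finite element $z$ has a standard part $\operatorname{st}z\in\mathbb R$. The finite elements form the ring of the *natural valuation*, whose residue field is the field of standard parts. We write $\operatorname{td}$ for transcendence degree over $\mathbb Q$ and use the following facts.

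- **(F1)** If two coprime polynomials in $\mathbb Q[X_1,\dots,X_m]$ vanish at a tuple, the field it generates has $\operatorname{td}\le m-2$.
- **(F2)** $\operatorname{td}L$ is at least the $\operatorname{td}$ of the residue field plus the rational rank of the value group. Algebraic extensions do not change this rank [24].
- **(F3)** (Hermite–Lindemann.) If $z\ne0$, then $z$ or $e^z$ is transcendental.
- **(F4)** (Ax [16].) Let $z_1,\dots,z_m$ be $\mathbb Q$-linearly independent complex power series in one variable, without constant term. Then the $z_j$ and $e^{z_j}$ generate a field of transcendence degree at least $m+1$ over $\mathbb C$.

Let $T_k(x)=\sum_{j\le k}x^j/j!$, and let $\tau_k(x,u)$ be the formula
$$T_k(x)\le u\le T_k(x)+u\,\frac{x^{k+1}}{(k+1)!}.$$
It holds when $x\ge0$ and $u=e^x$. Suppose that all the $\tau_k(x,u)$ hold in an ordered field and that $x>0$. If $x$ is finite, then $u$ is finite and $\operatorname{st}u=e^{\operatorname{st}x}$. If $x$ is infinite, then $u$ exceeds every power of $x$.

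### D.2 Proof of Theorem 10

For a positive integer $K$, let
$$\Omega_K=\{z\in\mathbb R^d:\ |\mu\cdot z|>K\text{ for all }\mu\in\mathbb Z^d\text{ with }0<\|\mu\|_\infty\le K\}.$$
A *chamber* is a nonempty subset of $\Omega_K$ obtained by fixing the signs of these $\mu\cdot z$. Chambers are open, convex and closed under multiplication by scalars $\ge1$. We write $e^z=(e^{z_1},\dots,e^{z_d})$.

**Lemma 14.** *Given coprime $F,G\in\mathbb Q[x,u,v_1,\dots,v_d]$ and rationals $0<a<b$, one can compute $K$ such that $F$ and $G$ have no common zero $(\epsilon,e^\epsilon,e^z)$ with $\epsilon\in[a,b]$ and $z\in\Omega_K$.*

*Proof.* For $k\ge1$, let $\Sigma_k$ be the conjunction of the following conditions:

- $F=G=0$, $a\le x\le b$ and $\tau_k(x,u)$;
- $v_j>0$ for all $j$;
- $v^\mu\notin[1/k,k]$ for all $\mu\in\mathbb Z^d$ with $0<\|\mu\|_\infty\le k$.

Suppose that every finite set of these formulas is satisfiable in $\mathbb R$. By compactness, they all hold in some ordered field $L=\mathbb Q(x,u,v_1,\dots,v_d)$. By (F1), $\operatorname{td}L\le d$.

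The residue field contains $\operatorname{st}x\ge a$ and $e^{\operatorname{st}x}$, so its $\operatorname{td}$ is at least $1$ by (F3). Every $v^\mu$ with $\mu\ne0$ is infinite or infinitesimal, so the valuations of the $v_j$ are linearly independent. By (F2), $\operatorname{td}L\ge d+1$, a contradiction.

Hence $\Sigma_1\wedge\dots\wedge\Sigma_K$ is unsatisfiable for some $K$, and we can find such a $K$ with Tarski's procedure. A common zero as in the statement would satisfy this conjunction. ∎

We prove the theorem by induction on $d$. The case $d=0$ is Theorem 2. After quantifier elimination and factorization, the truth of $\psi$ depends only on the signs of pairwise non-associate irreducible polynomials $F_1,\dots,F_m$.

**Large $\epsilon$.** Write $F_i=\sum_\mu c_{i\mu}(x,u)v^\mu$, with nonzero coefficients, and let $N$ bound the number of terms. As $\epsilon\to\infty$, each $c_{i\mu}(\epsilon,e^\epsilon)$ is asymptotic to a nonzero multiple of some $\epsilon^je^{k\epsilon}$ with $j,k\in\mathbb N$. Using Theorem 2, we can therefore find integers $b>a$ and $C\ge1$ such that
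$$e^{-C\epsilon}\le|c_{i\mu}(\epsilon,e^\epsilon)|\le e^{C\epsilon}\qquad\text{for all }\epsilon\ge b\text{ and all }i,\mu .$$
In particular, each coefficient has constant sign on $[b,\infty)$.

Let $K$ be at least $a(2C+N)$ and at least the degree of every $F_i$. Suppose that $an\in\Omega_K$ and $\epsilon\ge b$. Then the term that maximizes $\mu\cdot n$ exceeds each other term of $F_i(\epsilon,e^\epsilon,e^{\epsilon n})$ in absolute value by a factor greater than $N$. So it determines the sign. Thus, for $\epsilon\ge b$, the truth of $\psi(\epsilon,e^\epsilon,e^{\epsilon n})$ depends only on the chamber of $an$.

**Bounded $\epsilon$.** Add $x-a$ and $x-b$ to the list of the $F_i$, unless associates of them are already present. Treat $z$ as independent of $\epsilon$, and put $f_{i,z}(\epsilon)=F_i(\epsilon,e^\epsilon,e^z)$. Differentiation in $\epsilon$ corresponds to the operator $\theta=\partial_x+u\partial_u$.

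Increase $K$ so that Lemma 14 applies to all pairs $(F_i,F_j)$ with $i\ne j$, and to all pairs $(F_i,\theta F_i)$ with $F_i\nmid\theta F_i$. Then the following hold on $[a,b]$ for every $z\in\Omega_K$.

- No two of the $f_{i,z}$ share a zero. In particular, only $x-a$ and $x-b$ vanish at the end-points.
- If $F_i\nmid\theta F_i$, then all zeros of $f_{i,z}$ are simple.
- If $F_i\mid\theta F_i$, then $f_{i,z}$ has no zero. Indeed, it satisfies a homogeneous first-order linear differential equation. Also $F_i$ is not an associate of $x-a$, so $f_{i,z}(a)\ne0$.

By the implicit function theorem and the compactness of $[a,b]$, the zeros move continuously with $z$, and none appears, disappears or meets another. So on a chamber $\mathcal C$ the zeros are continuous functions
$$a=\zeta_0(z)<\zeta_1(z)<\dots<\zeta_r(z)=b .$$
The signs of all the $f_{i,z}$, at these zeros and between them, do not depend on $z\in\mathcal C$. There are two possibilities.

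1. The formula $\psi(\epsilon,e^\epsilon,e^z)$ fails on all of $[a,b]\times\mathcal C$.
2. There is a continuous $\zeta:\mathcal C\to[a,b]$ such that $\psi(\zeta(z),e^{\zeta(z)},e^z)$ holds for all $z\in\mathcal C$. We can take $\zeta$ to be one of the $\zeta_j$ or the midpoint of two consecutive ones.

Now let $an\in\mathcal C$. Then $\epsilon n\in\mathcal C$ for all $\epsilon\in[a,b]$. In the first case, $n$ has no witness in $[a,b]$. In the second case, the continuous map $\epsilon\mapsto\zeta(\epsilon n)$ sends $[a,b]$ to itself. It has a fixed point, and this is a witness for $n$.

**Conclusion.** Membership in $T$ is therefore constant on each Presburger set $\{n\in\mathbb Z^d:an\in\mathcal C\}$. If this set is nonempty, we determine the constant by applying Theorem 2 to one of its points.

All other integer points lie on finitely many hyperplanes $\mu\cdot n=j$, with $0<\|\mu\|_\infty\le K$, $j\in\mathbb Z$ and $|j|\le K/a$. The integer points of such a hyperplane, if there are any, are the image of $\mathbb Z^{d-1}$ under a computable integer affine map $n'\mapsto n$. Under this map, each $e^{\epsilon n_i}$ becomes a Laurent monomial in $e^\epsilon$ and the $e^{\epsilon n'_l}$. The induction hypothesis then describes $T$ on the hyperplane. ∎

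### D.3 Proof of Theorem 11

**Lemma 15.** *Given coprime $F,G\in\mathbb Q[x,y,u,v]$, one can compute $\Lambda$ such that $F$ and $G$ have no common zero $(x,y,e^x,e^y)$ with $x>0$ and $y>\Lambda x$.*

*Proof.* We may assume that $F$ and $G$ are nonconstant.

**Step 1: large $y$.** Let $\Sigma_k$ be the conjunction of
$$F=G=0,\qquad x>0,\qquad y>k,\qquad \tau_k(x,u),\qquad v>(y+u)^k .$$
Suppose that all the $\Sigma_k$ hold in an ordered field $L=\mathbb Q(x,y,u,v)$. By (F1), $\operatorname{td}L\le2$. The element $y$ is infinite, and $v$ exceeds all powers of $y$ and of $u$. In particular, $y$ and $v$ have linearly independent valuations. In each of three cases we show that $\operatorname{td}L\ge3$.

- If $x$ is infinite, then $x$, $u$ and $v$ have linearly independent valuations, and (F2) applies.
- If $x$ is finite and $\operatorname{st}x>0$, then the residue field has $\operatorname{td}\ge1$ by (F3), and (F2) applies.
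- Suppose that $x$ is infinitesimal. For nonzero $H\in\mathbb Q[X,U]$, the power series $H(X,e^X)$ has a nonzero leading term $cX^j$. By $\tau_j$, we have $H(x,u)=cx^j+O(x^{j+1})$. So $x$ and $u$ are algebraically independent, and the value group of $\mathbb Q(x,u)$ has rank one. The value group of $L$ has rank at least two, so $L$ is not algebraic over $\mathbb Q(x,u)$.

This is a contradiction. As in Lemma 14, we can therefore compute $K\ge1$ such that $\Sigma_1\wedge\dots\wedge\Sigma_K$ is unsatisfiable in $\mathbb R$.

Compute an integer $Y>K$ such that $y\le e^{y/(2K)}$ and $2^K<e^{y/2}$ for all $y>Y$. If $y>Y$ and $y>2Kx$, then $(y+e^x)^K\le2^Ke^{y/2}<e^y$. So there is no common zero with $x>0$, $y>Y$ and $y>2Kx$.

**Step 2: bounded $y$.** Put $x=wy$. The function $F(wy,y,e^{wy},e^y)$ is entire in $(w,y)$ and is not identically zero. Divide it by the largest powers of $w$ and $y$ that divide it, and call the quotient $f$. Define $g$ from $G$ in the same way.

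These powers are computable. The coefficient of each power of $w$ is a polynomial in $y$ and $e^y$, and the coefficient of each power of $y$ is a polynomial in $w$. Neither $f(0,\cdot)$ nor $f(\cdot,0)$ is identically zero. It suffices to compute $\eta>0$ such that $f$ and $g$ have no common zero with $0<w<\eta$ and $0\le y\le Y$.

*Every common zero $(0,y_0)$ of $f$ and $g$ is isolated in $\mathbb C^2$.* Otherwise, a nonconstant holomorphic arc $(w(s),y(s))$ of common zeros passes through $(0,y_0)$ at $s=0$. Neither $w(s)$ nor $y(s)$ is identically zero. So $x(s)=w(s)y(s)$ is a nonzero power series without constant term.

By (F1), the field $E=\mathbb Q(x,y,e^x,e^y)$ of germs has $\operatorname{td}\le2$. By (F4), the series $x$ and $y-y_0$ must be linearly dependent over $\mathbb Q$. So $y=y_0+rx$ with $r\in\mathbb Q$.

If $y_0=0$, then $rw=1$, which contradicts $w(0)=0$. If $y_0\ne0$, then $y_0$ and $e^{y_0}=e^ye^{-rx}$ are algebraic over $E$, and one of them is transcendental by (F3). Moreover, $x$ and $e^x$ are algebraically independent over $\mathbb C$ by (F4). So $\operatorname{td}E\ge3$, again a contradiction.

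*Isolation is effective.* The function $f(0,y)$ is a polynomial in $y$ and $e^y$ divided by a power of $y$. By Theorem 2, we can list its finitely many zeros $y_0\in[0,Y]$, and we can compute exactly in each field $\mathbb Q(y_0,e^{y_0})$. This field contains the Taylor coefficients of $f$ and $g$ at $(0,y_0)$.

Put $h=y-y_0$. By the Nullstellensatz for holomorphic germs, there is $j\ge1$ such that $w^j$ and $h^j$ lie in the ideal generated by the germs of $f$ and $g$. Hence there are polynomials $A_1,B_1,A_2,B_2$ in $w$ and $h$, of degree at most $j$, such that
$$w^j-A_1f-B_1g\qquad\text{and}\qquad h^j-A_2f-B_2g$$
vanish to order at least $j+1$ at $(0,y_0)$. For a given $j$, this is a finite linear system over $\mathbb Q(y_0,e^{y_0})$. So we can search for $j$ and the polynomials.

The functions $f$ and $g$ have computable bounds on polydiscs. Cauchy's estimates therefore give a computable $C\ge1$ such that both differences are at most $C\rho^{j+1}$ in absolute value whenever $\rho=\max(|w|,|h|)\le1$. At a common zero with $\rho\le1$, this gives $\rho^j\le C\rho^{j+1}$. So there is no common zero with $0<\rho<1/C$.

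Remove from $[0,Y]$ an open interval with rational end-points around each $y_0$, contained in $|y-y_0|<1/C$. On the remaining compact set, $|f(0,y)|$ has a computable positive lower bound. A bound on $\partial f/\partial w$ then shows that $f(w,y)\ne0$ there for all $|w|$ below a computable positive number. This gives $\eta$, and we take $\Lambda=\max(2K,1/\eta)$. ∎

We now prove the theorem. For $x>0$, the truth of $\psi(y/x,x,u,v)$ depends only on the signs of pairwise non-associate irreducible polynomials $F_i\in\mathbb Q[x,y,u,v]$. Put
$$f_{i,\lambda}(\epsilon)=F_i(\epsilon,\lambda\epsilon,e^\epsilon,e^{\lambda\epsilon}).$$
We choose $\Lambda>0$ large enough to meet three requirements.

**Near infinity.** The function $f_{i,\lambda}$ is a sum of terms $c(\lambda)\,\epsilon^re^{(j+k\lambda)\epsilon}$, with distinct triples $(k,j,r)$ and nonzero polynomials $c$. Take $\Lambda$ larger than $\deg_uF_i$. Also take it larger than the real roots of the coefficient $c$ of the lexicographically greatest triple. For $\lambda>\Lambda$, this term dominates as $\epsilon\to\infty$, locally uniformly in $\lambda$. In particular, $f_{i,\lambda}$ is not identically zero.

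**Near zero.** The Taylor coefficients of $f_{i,\lambda}$ at $\epsilon=0$ are polynomials in $\lambda$, and they are not all zero. Compute the first nonzero one and take $\Lambda$ larger than its real roots. For $\lambda>\Lambda$, the function $f_{i,\lambda}$ then has no small positive zeros, locally uniformly in $\lambda$.

**In between.** The operator $\epsilon\,d/d\epsilon$ corresponds to
$$\theta=x\partial_x+y\partial_y+xu\partial_u+yv\partial_v .$$
If $F_i\mid\theta F_i$, then $f_{i,\lambda}$ is a nonzero solution of a homogeneous first-order linear differential equation on $(0,\infty)$, so it has no zero there. Take $\Lambda$ large enough that Lemma 15 applies to all the remaining pairs $(F_i,\theta F_i)$, and to all pairs $(F_i,F_j)$ with $i\ne j$.

For $\lambda>\Lambda$, the positive zeros of the $f_{i,\lambda}$ are now simple and pairwise distinct. Locally in $\lambda$, they stay in a compact subset of $(0,\infty)$. By the implicit function theorem, the set of sign vectors that $(f_{i,\lambda}(\epsilon))_i$ takes on $\epsilon>0$ is locally constant in $\lambda$. It is therefore constant on $(\Lambda,\infty)$, and it determines the truth value of the sentence. ∎
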